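# The Scaling Exponent of a Kronecker Product of Polarizing Matrices over the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponent of a Kronecker product of polarizing matrices is a weighted mean of the exponents of its factors. We ask what remains of this law for the scaling exponent $\mu$ of binary matrices over the binary erasure channel, taken at the worst erasure probability. For matrices of growing size, we first prove that $\mu(A),\mu(B)\to2$ forces $\mu(A\otimes B)\le4+o(1)$. Conversely, for factors of equal size, $\mu(A\otimes B)\to2$ forces $\mu(A),\mu(B)\le4+o(1)$. We then show that every limit in $[2,4]$ occurs in both statements. Thus two asymptotically optimal matrices can have a product worse than Arıkan's matrix, and two matrices worse than Arıkan's can have an asymptotically optimal product.

**Index Terms.** Polar codes, scaling exponent, Kronecker product, binary erasure channel, Parrondo's paradox.

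## I. Introduction

The polar codes of Arıkan [1] can be built from any polarizing matrix $G$, and two numbers are used to compare such matrices. The *exponent* $E(G)$, characterized by Korada *et al.* [2], governs the decay of the error probability. The *scaling exponent* $\mu(G)$ governs the decay of the fraction of unpolarized channels [3]. Over the binary erasure channel (BEC), Arıkan's $2\times2$ matrix $G_2$ has $\mu\approx3.627$, and $\mu\le3.639$ is proved in [4]. The optimal value $2$ is approached by large matrices, as shown by Pfister and Urbanke [5] for large alphabets and by Fazeli *et al.* [6] for the binary alphabet.

Lee and Yang [7] proved that $E(A\otimes B)$ is a weighted mean of $E(A)$ and $E(B)$; see also [8]. They deduced that better factors always give a better product. It is natural to ask whether this design rule holds for $\mu$, and if not, how badly it can fail. The closest work known to us is that of Bhandari *et al.* [9]. They report numerical scaling exponents for two products, of sizes $10$ and $14$, and the second value is below those of both factors. They give no bound relating a product to its factors.

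In this paper, we answer the question over the BEC, for growing matrices, when either the factors or the product are asymptotically optimal. If both factors have $\mu\to2$, the possible limits of $\mu(A\otimes B)$ form exactly the interval $[2,4]$. If the product of two matrices of equal size has $\mu\to2$, the possible limits for a factor again form exactly $[2,4]$. The second statement is an analogue of Parrondo's paradox [10], in which two losing games win when alternated. Away from the optimum we prove bounds that do not meet. Factors with $\mu\le\mu_0<3$ have products with bounded $\mu$, whereas factors with $\mu\to4$ can have products with $\mu\to\infty$.

Section II fixes notation and defines the scaling exponent. Section III develops two tools: a one-step quantity that is bounded in terms of $\mu$, and a random matrix that is slow only near one erasure probability. Section IV proves the main results, Section V gives examples, and Section VI concludes.

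## II. Preliminaries

### A. Basic Notation and Definitions

Let $[l]=\{1,\dots,l\}$, $x^+=\max(x,0)$ and $v(z)=z(1-z)$. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ if $x\lesssim y\lesssim x$. All matrices are invertible over $\mathbb F_2$. A matrix is *polarizing* if no column permutation makes it upper triangular [2].

Let $G$ have size $l$. We call the columns $\mathbf h_1,\dots,\mathbf h_l$ of $G^{-1}$ its *checks*. Given an erasure pattern $\mathcal E\subseteq[l]$, check $i$ is *lost* if some vector supported in $\mathcal E$ is orthogonal to $\mathbf h_1,\dots,\mathbf h_{i-1}$ but not to $\mathbf h_i$. Equivalently, $u_i$ is not determined by $u_1,\dots,u_{i-1}$ and the unerased part of $\mathbf uG$. This event is increasing in $\mathcal E$.

Let $p_i(z)=p_{G,i}(z)$ be its probability when positions are erased independently with probability $z$. Each $p_i$ is an increasing bijection of $[0,1]$. If $G$ is not polarizing, then $p_i(z)=z$ for all $i$. For $G_2$ the two polynomials are $2z-z^2$ and $z^2$.

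Exactly $|\mathcal E|$ checks are lost, and $v$ is concave. Hence
$$\sum_i p_i(z)=lz,\qquad \sum_i v(p_i(z))\le l\,v(z).\tag{1}$$
We use two classical facts on increasing events [11, Ch. 2]. Russo's formula says that $p_i'(z)$ is the expected number of pivotal positions. The Moore–Shannon inequality says that
$$v(z)\,p_i'(z)\ge v(p_i(z)).\tag{2}$$
Finally, if $B$ has size $l_2$, the standard successive cancellation recursion gives
$$p_{A\otimes B,\,(i-1)l_2+j}(z)=p_{B,j}(p_{A,i}(z)).\tag{3}$$

### B. Scaling Exponent of a Polarizing Matrix

Let $Z_0=z$ and $Z_{n+1}=p_{i_n}(Z_n)$, where the $i_n$ are independent and uniform on $[l]$. The transition operator of this martingale is
$$(T_Gh)(z)=\frac1l\sum_i h(p_i(z)).$$
By (3), $T_{A\otimes B}=T_AT_B$.

**Definition 1.** Let
$$\lambda(G)=\limsup_{n\to\infty}\|T_G^nv\|_\infty^{1/n},\qquad \rho(G)=-\log_l\lambda(G).$$
The *scaling exponent* of $G$ over the BEC is $\mu(G)=1/\rho(G)$.

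Part i) below shows that this describes the usual decay of the unpolarized fraction, at the worst $z$. Part iii) is the test-function method of [3], [4].

**Lemma 2.**

i) If $G$ is polarizing and $0<a\le1/(l+1)$, then
$$\lambda(G)=\limsup_n\Big(\sup_z\Pr\{Z_n\in[a,1-a]\}\Big)^{1/n}.$$

ii) $\lambda(A\otimes B)=\lambda(B\otimes A)$ and $\rho(G\otimes G)=\rho(G)$.

iii) If $h\ge v$ is bounded and $T_Gh\le\beta h$, then $\lambda(G)\le\beta$.

iv) Let $J\subset(0,1)$ be a closed interval and $n\ge1$. If $\Pr\{Z_n\in J\}\ge\beta^n$ for every $z\in J$, then $\lambda(G)\ge\beta$.

*Proof:* By (1), one step multiplies $Z_n$ and $1-Z_n$ by at most $l$, so the process cannot jump over $[a,1-a]$. It converges to $0$ or $1$ [2]. From a point $y$ it therefore visits this interval with probability at least $\min(y,1-y)$. Thus
$$v(a)\Pr\{Z_n\in[a,1-a]\}\le T_G^nv(z)\le\sum_{m\ge n}\Pr\{Z_m\in[a,1-a]\},$$
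which gives i).

Every operator $T$ satisfies $Tv\le v$. Hence $(T_BT_A)^{n+1}v\le T_B(T_AT_B)^nv$, and $\|T_G^nv\|_\infty$ is nonincreasing. This gives ii). Parts iii) and iv) follow by iteration. ∎

## III. Transition Width and Matrices with an Idle Window

### A. The Transition Width

In this subsection $G$ is any matrix of size $l\ge2$, and all implied constants are absolute.

**Definition 3.** For $0<z<1$, let
$$w_i(z)=\frac{v(p_i(z))}{l\,v(z)},\qquad \eta(z)=\sum_iw_i(z)\le1.$$
The *transition width* of $G$ is $\Delta(G)=\int_0^1\eta(z)\,dz$. We also put
$$M(G)=\sup_{0<z<1}\frac{(T_G\sqrt v)(z)}{\sqrt{v(z)}}.$$

Quantities of the form $M(G)$ appear in [5], [6]. By Lemma 2 iii),
$$\lambda(A_1\otimes\cdots\otimes A_N)\le M(A_1)\cdots M(A_N).\tag{4}$$
Our aim is a bound in the opposite direction, on $M(G)$ in terms of $\lambda(G)$. It passes through $\Delta(G)$.

**Lemma 4.** $M(G)\le32(1+\ln l)\sqrt{\Delta(G)}$.

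*Proof:* Write
$$R_i(z)=\frac{v(p_i(z))}{v(z)}=\frac{p_i/(1-p_i)}{z/(1-z)}\cdot\frac{(1-p_i)^2}{(1-z)^2}.$$
The first factor is nondecreasing in $z$ by (2).

Fix $z_0$ and $R>0$. Suppose that $\gamma l$ indices satisfy $R_i(z_0)\ge R$ and $p_i(z_0)\le1/2$. Then $1-z_0\ge\gamma/2$ by (1). For $z\in[z_0,z_0+\gamma/8]$, the total increase of the $p_i$ from $z_0$ to $z$ is at most $\gamma l/8$. So at least $\gamma l/2$ of these indices have $p_i(z)\le3/4$, and hence $R_i(z)\ge R/16$. Integrating over $z$ gives $\Delta\ge\gamma^2R/256$.

Indices with $p_i(z_0)\ge1/2$ are treated symmetrically, to the left of $z_0$. Thus at most $32l\sqrt{\Delta/R}$ indices have $R_i(z_0)\ge R$. The $j$th largest value of $\sqrt{R_i(z_0)}$ is therefore at most $32l\sqrt\Delta/j$. Averaging over $j$ proves the lemma. ∎

The next lemma says that the relevant polynomials are regular at the scale
$$r=(l\ln l)^{-1/2}.$$
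We use the coordinate $t=\ln(z/(1-z))$, in which $dz=v\,dt$ and $|d\ln v/dt|\le1$. The *span* of an interval is its length in this coordinate. A *cell* is a closed interval with span in $[r,2r]$. Put
$$\pi_i=p_i'/l,\qquad \sigma_i=\pi_i/w_i.$$
Then $\sum_i\pi_i=1$ by (1), and $\sigma_i\ge1$ by (2). The span of $p_i(J)$ is $\int_J\sigma_i\,dt$. An index $i$ is *active* on a cell if $\pi_i\ge l^{-3}$ at some point of the cell.

**Lemma 5.** If $i$ is active on a cell $J$, then $\sigma_i\lesssim1/r$ on $J$, and each of $\pi_i,w_i,\sigma_i$ varies on $J$ by at most a constant factor. Moreover, on $J$,
$$\sum_{i\text{ active}}\pi_i\ge\frac34,\qquad \eta\asymp\sum_{i\text{ active}}w_i\gtrsim r.$$
In particular, $T_Gv\gtrsim rv$ and $\lambda(G)\gtrsim r$.

*Proof:* By Russo's formula, $\pi_i=\mathbb E\,\psi(\mathcal E)$ for a function $0\le\psi\le1$. Hence
$$D:=\frac{d\ln\pi_i}{dt}=\frac{\mathbb E[\psi\cdot(|\mathcal E|-lz)]}{\pi_i}.$$
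For real $s$, Jensen's inequality and Hoeffding's lemma give
$$sD\le\ln\frac{\mathbb E[\psi\, e^{s(|\mathcal E|-lz)}]}{\pi_i}\le\frac{s^2l}8+\ln\frac1{\pi_i}.$$
Taking $s=4D/l$ yields $D^2\le(l/2)\ln(1/\pi_i)$. So $\sqrt{1+\ln(1/\pi_i)}$ is $\sqrt l$-Lipschitz in $t$. Consequently, $\ln\pi_i$ changes by $O(1)$ within span $3r$ of a point where $\pi_i\ge l^{-3}$.

Let $z\in J$. Integrating $dp_i/dt=l\pi_iv$ over span $r$ on each side of $z$ gives
$$\min(p_i(z),1-p_i(z))\gtrsim rl\,\pi_i(z)v(z).$$
Thus $w_i\gtrsim r\pi_i$, that is, $\sigma_i\lesssim1/r$. It follows that $p_i(J)$ has bounded span. So $v(p_i)$ varies on $J$ by a constant factor, and so do $w_i$ and $\sigma_i$.

Finally, the inactive indices contribute at most $l^{-2}\le\min(r,1/4)$ to $\sum\pi_i$, and hence also to $\sum w_i$. The remaining claims follow. ∎

**Lemma 6.** $\Delta(G)\lesssim\lambda(G)^3\,l\ln l$.

*Proof:* Fix $\lambda>\lambda(G)$ and put $K=\lambda/r$, so that $K\gtrsim1$ by Lemma 5. It suffices to prove $\Delta\lesssim\lambda K^2$.

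The series $h=\sum_{n\ge0}\lambda^{-n}T_G^nv$ converges uniformly, and $T_Gh\le\lambda h$. So $f=h/v\ge1$ is continuous on $(0,1)$ and satisfies
$$\sum_iw_i(z)f(p_i(z))\le\lambda f(z).\tag{5}$$
Let $\langle f\rangle_J$ denote the mean over $J$ with respect to $dz$. Rescale $f$ so that the infimum of its means over cells is $1$. A closed interval of finite span at least $r$ splits into cells, so the mean of $f$ over it is also at least $1$.

*Step 1) The mean of $f$ controls that of $\eta$.* Average (5) over a cell $J$, and substitute $y=p_i(z)$ in each active term. By Lemma 5,
$$\sum_{i\text{ active}}w_i(z)\langle f\rangle_{p_i(J)}\lesssim\lambda\langle f\rangle_J\qquad(z\in J).\tag{6}$$
Each $p_i(J)$ has span at least $r$, so the left side is $\gtrsim\eta(z)$. Summing over cells, we obtain
$$\int_V\eta\,dz\lesssim\lambda\int_Vf\,dz\tag{7}$$
for every closed interval $V\subset(0,1)$ of span at least $r$.

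*Step 2) An interval on which $f$ is small.* Choose a cell $J$ with $\langle f\rangle_J\le2$, and a point $z\in J$. In (6) we have $w_i=\pi_i/\sigma_i$, and the active $\pi_i$ sum to at least $3/4$. Hence some active $i$ has $\langle f\rangle_{p_i(J)}\lesssim\lambda\sigma_i(z)$.

Let $V=p_i(J)$. Its span $\theta$ satisfies $\theta\asymp r\sigma_i(z)$ and $r\le\theta\lesssim1$. Using (7), we get
$$\langle f\rangle_V\lesssim K\theta,\qquad\langle\eta\rangle_V\lesssim\lambda K\theta.\tag{8}$$

*Step 3) Many polynomials rise from near $0$ to near $1$ within $V$.* Choose $a$ in the first third of $V$ and $b$ in the last third, with $\eta(a),\eta(b)\le3\langle\eta\rangle_V$. We have $T_Gv=\eta v$, and $b-a\asymp|V|\asymp\theta v(z)$ for $z\in V$. So (8) gives
$$T_Gv(a)+T_Gv(b)\le\frac\tau2(b-a),\qquad\tau=C\lambda K,$$
for a large constant $C$. We take $C$ large enough that $\tau\ge r$. If $\tau\ge1/4$, then $\Delta\le4\tau\lesssim\lambda K^2$ and we are done. So assume $\tau<1/4$.

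Call an index $i$ *crossing* if $p_i(a)\le\tau$ and $p_i(b)\ge1-\tau$. Every other index satisfies
$$p_i(b)-p_i(a)\le\big[v(p_i(a))+v(p_i(b))\big]/\tau.$$
These indices therefore account for at most half of the total increase $l(b-a)$. Hence there are at least $l(b-a)/2\ge l|V|/6$ crossing indices.

*Step 4) Conclusion.* Wherever $p_i\in[\tau,1-\tau]$, we have $\pi_i\ge w_i\ge\tau/l\ge l^{-3}$. There Lemma 5 gives $w_i\gtrsim rp_i'/l$. Integrating (5) over $V$ and keeping only the crossing indices, we obtain
$$r|V|\int_\tau^{1-\tau}f\,dz\lesssim\lambda|V|\langle f\rangle_V.$$
By (8), $\int_\tau^{1-\tau}f\,dz\lesssim K^2$. Now apply (7) to $[\tau,1-\tau]$, and use $\eta\le1$ elsewhere. This gives $\Delta\le2\tau+O(\lambda K^2)\lesssim\lambda K^2$. ∎

### B. Matrices with an Idle Window

The polynomials of a uniformly random matrix have sharp thresholds [6]. We now modify this ensemble so that many of them satisfy $p_i(z)\approx z$ in a short window, while the thresholds stay sharp elsewhere.

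Fix $\zeta\in(0,1)$ and $\kappa\in(0,1/2)$, and let $l$ be large and even. Implied constants may now depend on fixed parameters, but not on $l$ or $z$. Put
$$k=\lfloor l^{1-\kappa}\rfloor,\qquad\delta=k/l,\qquad\Lambda=\lceil10\log_2l\rceil,$$
$$m_1=\lfloor\zeta l/2\rfloor-3k,\qquad m_2=\lfloor\zeta l/2\rfloor+2k.$$
Let $H_1=[l/2]$ and $H_2=[l]\setminus H_1$. The checks are drawn independently in four consecutive groups, and are numbered $j=0,1,\dots$ within each group.

1. The first $m_1$ checks are uniform on $H_1$ and zero on $H_2$.
2. The next $m_2$ checks are zero on $H_1$ and uniform on $H_2$.
3. The next $k$ checks are uniform on $H_2$. Check $j$ has a single one in $H_1$, at position $j+1$.
4. The remaining checks are uniform on $[l]$.

For an erasure pattern $\mathcal E$, let $e_1=|\mathcal E\cap H_1|$, $e_2=|\mathcal E\cap H_2|$ and $s_j=|\mathcal E\cap[j]|$. For $0\le j\le k$, define
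$$X_j=e_1-m_1-s_j,\qquad Y_j=e_2-m_2-j+(e_1-m_1)^+,\qquad U_j=Y_j-X_j^+.$$
Note that
$$e_2-m_2-k\le U_j\le e_2-m_2.\tag{9}$$
Let $S$ denote $e_1$, $e_2$ and $\max(X_k,Y_k)$ in groups 1, 2 and 4, respectively. Consider the following rules.

**(R1)** In groups 1, 2 and 4, check $j$ is lost if $S\ge j+\Lambda$, and is not lost if $S\le j-\Lambda$.

**(R2)** In group 3, check $j$ is lost if $U_j\ge\Lambda$. If $U_j\le-\Lambda$ and $|X_j|\ge\Lambda$, it is lost exactly when $X_j>0$ and $j+1\in\mathcal E$.

**Lemma 7.** The checks can be chosen linearly independent and such that, for every $z$, the random pattern $\mathcal E$ violates a rule with probability at most $l^{-4}v(z)$.

*Proof:* First fix $\mathcal E$. We show that each rule fails at each check with probability $O(2^{-\Lambda})$ over the choice of the checks.

Let $\mathcal C_j$ be the space of vectors supported in $\mathcal E$ that are orthogonal to groups 1 and 2 and to the first $j$ checks of group 3. Let $\mathcal C_j'$ be its subspace supported in $H_1$. Counting constraints gives
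$$\dim\mathcal C_j'\ge X_j^+,\qquad\dim\mathcal C_j\ge Y_j.$$
For the second bound, count only vectors supported in $H_2$ if $e_1<m_1$. Summing the survival probabilities of individual vectors gives
$$\mathbb E|\mathcal C_j'\setminus\{\mathbf0\}|\le2^{X_j},\qquad \mathbb E|\mathcal C_j\setminus\mathcal C_j'|\le2^{e_2-m_2-j}(1+2^{e_1-m_1})\le2^{Y_j+1}.$$

*Rule (R1).* Consider the vectors supported in $\mathcal E\cap H_1$, $\mathcal E\cap H_2$ or $\mathcal E$, according to the group, that are orthogonal to all earlier checks. Check $j$ is lost exactly when it is not orthogonal to this space. The space has dimension at least $S-j$, so the check is orthogonal to it with probability at most $2^{j-S}$. Its expected number of nonzero vectors is at most $3\cdot2^{S-j}$. These two bounds prove the claim for (R1).

*Rule (R2).* The projection of $\mathcal C_j$ to $H_2$ has $|\mathcal C_j|/|\mathcal C_j'|$ elements. So check $j$ is orthogonal to $\mathcal C_j$ with probability at most
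$$\mathbb E\big[|\mathcal C_j'|/|\mathcal C_j|\big]\le(1+2^{X_j})2^{-Y_j}\le2^{1-U_j}.$$
This settles the case $U_j\ge\Lambda$.

Now let $U_j\le-\Lambda$. If $\mathcal C_j\ne\mathcal C_j'$, their difference has at least $2^{X_j^+}$ elements. By Markov's inequality this has probability at most $2^{U_j+1}$. Otherwise, check $j$ is lost exactly when some vector of $\mathcal C_j'$ is nonzero at $j+1$.

That event is impossible if $j+1\notin\mathcal E$, and it always has probability at most $2^{X_j}$. If $j+1\in\mathcal E$, it fails only when the unit vector at $j+1$ is spanned by the restrictions of group 1 to $(\mathcal E\cap H_1)\setminus[j]$. The latter has probability at most $2^{-X_j}$. This proves the claim for (R2).

Let $\beta_w$ be the fraction of patterns of size $w$ that violate some rule. Then $\mathbb E\sum_{w=0}^l\beta_w=O(l^{-8})$, so $\sum_w\beta_w\le l^{-7}$ with probability $1-o(1)$.

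The first three groups are linearly independent with probability $1-o(1)$, because $l/2-m_1$ and $l/2-m_2-k$ tend to infinity. Group 4 then completes a basis with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. So some choice of checks has both properties.

For this choice $\beta_0=\beta_l=0$, since both lie in $\{0,1\}$. A violation therefore has probability at most
$$l^{-7}\Pr\{0<|\mathcal E|<l\}\le l^{-6}\min(z,1-z)\le l^{-4}v(z).\qquad∎$$

Let $P_\zeta$ be a matrix with these checks. Put $g=v^{1/4}$ and
$$J_\zeta=[\zeta-\delta,\zeta+\delta],\qquad W_\zeta=[\zeta-20\delta,\zeta+20\delta].$$
Let $\nu(z,y,\epsilon)$ be the number of indices of $P_\zeta$ with $|p_i(z)-y|\le\epsilon$.

**Lemma 8.** The matrix $P_\zeta$ is polarizing and has the following properties.

i) If $z\in J_\zeta$, then $\nu(z,z,l^{-3})\ge k$.

ii) $T_{P_\zeta}g(z)\lesssim l^{-1/2}(\ln l)\,g(z)$ for $z\notin W_\zeta$, and $T_{P_\zeta}g(z)\lesssim\delta$ for $z\in W_\zeta$.

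iii) For fixed $y\in(0,1)\setminus\{\zeta\}$ and $c>0$,
$$\nu(z,y,c\delta)\lesssim\begin{cases}(\delta l^{1/2}+l^{1/4})(\ln l)\,g(z),&z\notin W_\zeta,\\ l^{1/2}\ln l,&z\in W_\zeta.\end{cases}$$

iv) Let $z,y$ lie in a fixed compact subinterval of $(0,1)$, with $z\in J_\zeta$ or $z\notin W_\zeta$. If $l^{-1/2}\ln^2l\le\epsilon\le\delta$, then $\nu(z,y,\epsilon)\gtrsim\epsilon\sqrt l$.

*Proof:* A bar denotes the value of a statistic at $(e_1,e_2,s_j)=(zl/2,zl/2,zj)$. Each of $S,X_j,U_j$ is a Lipschitz function of three binomial variables, whose fourth central moments are $O(l^2v(z))$. Hence
$$\Pr\{|S-\bar S|\ge d\}\lesssim l^2v(z)/d^4,\tag{10}$$
and likewise for $X_j$ and $U_j$.

Call $\mathcal E$ *typical* if $e_1$ and $e_2$ are within $k/2$ of $zl/2$. Since $\kappa<1/2$, Hoeffding's inequality shows that $\mathcal E$ is typical with probability at least $1-l^{-4}$. Below, $p$ is the loss probability of the check under consideration.

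i) For $z\in J_\zeta$ and typical $\mathcal E$, we have $X_j\ge k$, and $U_j\le1-k$ by (9). Rule (R2) then says that check $j$ of group 3 is lost exactly when $j+1\in\mathcal E$. So $|p-z|\le l^{-3}$.

ii) In groups 1, 2 and 4, a check with $|\bar S-j|\ge2\Lambda$ satisfies
$$g(p)\lesssim g(z)\Big(\frac{\sqrt l}{|\bar S-j|}+\frac1l\Big)$$
by (R1) and (10). The other $O(\Lambda)$ checks have $g(p)\le l^{1/4}g(z)$ by (1). These groups thus contribute $O(\sqrt l\ln l)\,g(z)$ to $\sum_ig(p_i)$, for every $z$.

Group 3 contributes at most $k$, which proves the bound on $W_\zeta$. To the right of $W_\zeta$ we have $\bar U_j\ge k$, and to the left we have $\bar U_j,\bar X_j\le-k$. In both cases (R2) and (10) give $g(p)\lesssim g(z)(\sqrt l/k+1/l)$. So group 3 then contributes $O(\sqrt l)\,g(z)$. This proves ii), which also shows that $P_\zeta$ is polarizing.

For the last two parts we use a normal approximation. In groups 1 and 2, $S$ is binomial. In group 4, if $z$ is to the right of $W_\zeta$, then $S=|\mathcal E|-m_1-m_2-k$ for typical $\mathcal E$. In these cases (R1) and the Berry–Esseen theorem give
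$$p=\Phi\Big(\frac{\bar S-j}{\varsigma}\Big)+O\Big(\frac\Lambda\varsigma\Big),\tag{11}$$
where $\Phi$ is the standard normal distribution function and $\varsigma^2\asymp lv(z)$ is the binomial variance.

iii) Let $z\notin W_\zeta$. All checks not covered by (11) have $v(p)=o(1)$. For group 3 this was shown above, and in group 4 we have $\bar S\le-k$ to the left of $W_\zeta$.

Among the checks covered by (11), only $O(\delta\varsigma+\Lambda)$ have $|p-y|\le c\delta$. If $\Lambda/\varsigma$ is below a small constant, this follows by inverting $\Phi$ near $y$. Otherwise, (R1) and Chebyshev's inequality confine $j$ to within $O(\Lambda)$ of $\bar S$.

Now $\varsigma\lesssim\sqrt l\,g(z)$. If any check is counted, then $lv(z)\gtrsim1$ by (1), so $1\lesssim l^{1/4}g(z)$. The first bound follows.

Let $z\in W_\zeta$. Groups 1, 2 and 4 contribute $O(\sqrt l\ln l)$ indices, by the proof of ii). In group 3, both $\bar X_j$ and $\bar U_j$ decrease by at least $\min(z,1-z)$ when $j$ increases by one. So both exceed $\sqrt l\ln l$ in absolute value, except for $O(\sqrt l\ln l)$ values of $j$. When they do, (R2) and (10) place $p$ within $o(1)$ of $0$, $z$ or $1$. Such a check is not counted, since $y\ne\zeta$.

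iv) Use group 2 if $z\le\zeta+\delta$, and group 4 otherwise. Every integer within $k/2$ of $\bar S$ numbers a check of that group, and $k/\sqrt l\to\infty$. Hence $\gtrsim\epsilon\sqrt l$ checks have their main term in (11) within $\epsilon/2$ of $y$. The error term is $o(\epsilon)$. ∎

## IV. Main Results

Let $A$ and $B$ be polarizing matrices of sizes $l_1$ and $l_2$. Put $L=l_1l_2$ and $\alpha=\log_Ll_1$. The law of Lee and Yang [7] reads
$$E(A\otimes B)=\alpha E(A)+(1-\alpha)E(B).$$
Its analogue for the scaling exponent would equate $\rho(A\otimes B)$ with
$$\bar\rho=\alpha\rho(A)+(1-\alpha)\rho(B).$$
We first give the constraints that hold for all matrices.

**Theorem 9.** With $\varepsilon_L=O(\ln\ln L/\ln L)$, where the constant is absolute,
$$\rho(A\otimes B)\ge\frac14-\frac32\Big(\frac12-\bar\rho\Big)-\varepsilon_L,$$
$$\alpha\rho(A)\ge\frac\alpha4-\frac32\Big(\frac12-\rho(A\otimes B)\Big)-\varepsilon_L.$$

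*Proof:* Lemmas 4 and 6 give
$$M(A)\lesssim\big(\lambda(A)\sqrt{l_1}\big)^{3/2}\,l_1^{-1/4}\ln^2L,\tag{12}$$
and similarly for $B$. Inserting these bounds into (4) proves the first inequality.

By Lemma 5, $T_Bv\gtrsim(l_2\ln L)^{-1/2}v$. Applying $T_A$, dividing by $v$ and integrating, we get
$$\Delta(A\otimes B)\gtrsim(l_2\ln L)^{-1/2}\Delta(A).$$
Lemma 6 for $A\otimes B$ and Lemma 4 for $A$ now give
$$M(A)\lesssim\big(\lambda(A\otimes B)\sqrt L\big)^{3/2}\,l_1^{-1/4}\ln^2L.\tag{13}$$
Since $\lambda(A)\le M(A)$, the second inequality follows. ∎

We turn to constructions. A matrix $F$ *links* $\zeta$ to $\zeta'$ if $p_{F,i}(\zeta)=\zeta'$ for some $i$. We allow the $1\times1$ matrix, which links each point only to itself. Put
$$\kappa^*=\min(\kappa+1/4,\,1/2).$$

**Theorem 10.** Fix $\kappa\in(0,1/2)$, points $\zeta_1,\zeta_2\in(0,1)$ and matrices $F_1,F_2$. Let
$$G=P_{\zeta_1}\otimes F_1\otimes P_{\zeta_2}\otimes F_2,$$
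where both matrices $P_{\zeta_s}$ have parameter $\kappa$ and size $l\to\infty$.

i) If $F_1$ links $\zeta_1$ to $\zeta_2$ and $F_2$ links $\zeta_2$ to $\zeta_1$, then $\rho(G)\to\kappa$.

ii) If neither link is present, then $\rho(G)\to\kappa^*$.

*Proof:* The size of $G$ is $\asymp l^2$. By (3), one step of its process passes through the four factors in order. We call this a *round*.

*Case 1) Both links are present.* Lemma 8 ii) gives $T_{P_{\zeta_s}}g\lesssim\delta g$, and concavity gives $T_{F_s}g\le g$. Hence $\lambda(G)\lesssim\delta^2$.

For the lower bound, start in $J_{\zeta_1}$. By Lemma 8 iv), some index of the first factor leads to within $\epsilon=l^{-1/2}\ln^2l$ of $\zeta_1$. From then on, use a linking index in each $F_s$, and one of the $k$ indices of Lemma 8 i) in each $P_{\zeta_s}$.

During $n$ rounds, the distance to the current point $\zeta_s$ is at most $C^n\epsilon$ for a constant $C$. This stays below $\delta$ for $n=\lfloor c\ln l\rfloor$ with a small $c>0$. So the process is in $J_{\zeta_1}$ after $n$ rounds with probability at least $l^{-1}(c'\delta^2)^n$, for a constant $c'>0$. Since $l^{-1/n}\gtrsim1$, Lemma 2 iv) gives $\lambda(G)\gtrsim\delta^2$.

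*Case 2) Neither link is present.* Let
$$\beta=\max(l^{-1/2},\,\delta l^{-1/4})\asymp l^{-\kappa^*},\qquad h_s=g+\frac\delta\beta\,\mathbf 1_{W_{\zeta_s}}.$$
None of the points $y_i=p_{F_1,i}^{-1}(\zeta_2)$ equals $\zeta_1$. The polynomials of $F_1$ have positive derivatives on $(0,1)$, so for a constant $c$,
$$T_{F_1}h_2\le g+\frac\delta\beta\sum_i\mathbf 1_{[y_i-c\delta,\,y_i+c\delta]}.$$
Apply Lemma 8 ii) and iii). Outside $W_{\zeta_1}$ we obtain
$$T_{P_{\zeta_1}}T_{F_1}h_2\lesssim\Big[l^{-1/2}+\frac{\delta^2l^{-1/2}+\delta l^{-3/4}}\beta\Big](\ln l)\,g\lesssim\beta(\ln l)\,h_1.$$
Inside $W_{\zeta_1}$ we obtain
$$T_{P_{\zeta_1}}T_{F_1}h_2\lesssim\delta+\frac\delta\beta\, l^{-1/2}\ln l\lesssim\beta(\ln l)\,h_1.$$
The same bounds hold with the subscripts exchanged. Hence $\lambda(G)\lesssim\beta^2\ln^2l$.

For the lower bound, Lemma 5 gives $\lambda(G)\gtrsim1/(l\sqrt{\ln l})$. It remains to show $\lambda(G)\gtrsim\delta^2l^{-1/2}$. Start in $J_{\zeta_1}$ and consider the following round.

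1. With probability at least $\delta$, the first factor keeps the process within $2\delta$ of $\zeta_1$.
2. Index $1$ of $F_1$ takes it near $p_{F_1,1}(\zeta_1)\ne\zeta_2$, and so outside $W_{\zeta_2}$.
3. By Lemma 8 iv), with probability $\gtrsim\delta l^{-1/2}$, the third factor takes it to within $c''\delta$ of $p_{F_2,1}^{-1}(\zeta_1)$.
4. If the constant $c''>0$ is small enough, index $1$ of $F_2$ returns it to $J_{\zeta_1}$.

This round has probability $\gtrsim\delta^2l^{-1/2}$, and Lemma 2 iv) completes the proof. ∎

**Remark:** Theorem 10 does not rely on exceptional erasure probabilities. For any fixed $z\in(0,1)$ and large $l$, Lemma 8 iv) lets the first factor move $z$ to within $l^{-1/2}\ln^2l$ of $\zeta_1$. Both routes above can then be followed. So the same limits hold with $T_G^nv(z)$ in place of $\|T_G^nv\|_\infty$ in Definition 1.

**Theorem 11.** Let $x,y\in[0,1/2]$ with $|x-y|\le1/4$. There are sequences of polarizing matrices $A,B$, of equal size tending to infinity, such that
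$$\rho(A)\to x,\qquad\rho(B)\to x,\qquad\rho(A\otimes B)\to y.$$

*Proof:* Let $\varphi=(\sqrt5-1)/2$. We apply Theorem 10 to $A\otimes A$, $B\otimes B$ and $A\otimes B$, and use Lemma 2 ii).

First take $A=P_\varphi$ and $B=P_{\varphi^2}$, with $1\times1$ matrices $F_s$. This attains $(x,y)=(\kappa,\kappa^*)$.

Next take $A=P_\varphi\otimes G_2$ and $B=P_{\varphi^2}\otimes G_2$. The matrix $G_2$ links no point of $(0,1)$ to itself. It links $\varphi$ to $\varphi^2$, and it links $\varphi^2$ to $2\varphi^2-\varphi^4=\varphi$. This attains $(x,y)=(\kappa^*,\kappa)$.

Finally, replace $A$ and $B$ by $I_q\otimes A$ and $I_q\otimes B$, where $I_q$ is the identity matrix of size $q$. The operators are unchanged, and the sizes are multiplied by $q$. For $\omega\in(0,1]$, the choice $q=\lceil l^{1/\omega-1}\rceil$ thus turns $(x,y)$ into $(\omega x,\omega y)$.

The multiples of $(\kappa,\kappa^*)$ and $(\kappa^*,\kappa)$ obtained in this way are dense in the stated region. The set of attainable limits is closed by a diagonal argument. ∎

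**Corollary 12.** Consider sequences of polarizing matrices with $L\to\infty$.

i) If $\mu(A),\mu(B)\to2$, every limit point of $\mu(A\otimes B)$ lies in $[2,4]$.

ii) If $l_1=l_2$ and $\mu(A\otimes B)\to2$, every limit point of $\mu(A)$ or $\mu(B)$ lies in $[2,4]$.

In both statements, every value in $[2,4]$ occurs as a limit.

*Proof:* The bound $2$ follows from Lemma 5. The bound $4$ follows from Theorem 9, with Lemma 2 ii) used to exchange $A$ and $B$. For the last claim, take $x=1/2$ or $y=1/2$ in Theorem 11. ∎

**Corollary 13.** Fix $\mu_0<3$. If $\mu(A),\mu(B)\le\mu_0$ and $L\to\infty$, then
$$\mu(A\otimes B)\le\frac{2\mu_0}{3-\mu_0}+o(1).$$
On the other hand, there are sequences with $\mu(A),\mu(B)\to4$ and $\mu(A\otimes B)\to\infty$. There are also sequences with $\mu(A),\mu(B)\to\infty$ and $\mu(A\otimes B)\to4$.

*Proof:* Apply Theorem 9, and Theorem 11 at $(1/4,0)$ and $(0,1/4)$. ∎

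The bound $4$ does not deteriorate with more factors, and it also limits the effect of reordering them.

**Theorem 14.** Fix $N\ge2$. Let $A_1,\dots,A_N$ be polarizing matrices of sizes $l_1,\dots,l_N$, with $L=l_1\cdots l_N\to\infty$. Suppose that $\mu(A_s)\to2$ for all $s$, or that $\mu(A_1\otimes\cdots\otimes A_N)\to2$. Then the product of the $A_s$ in any order has $\mu\le4+o(1)$.

*Proof:* In the first case, apply (12) to each $A_s$. In the second, apply (13) to the cyclic shift of the product that begins with $A_s$. This shift has the same $\lambda$ by Lemma 2 ii). Either way $M(A_s)\le l_s^{-1/4}L^{o(1)}$. By (4), every ordering has $\lambda\le L^{-1/4+o(1)}$. ∎

## V. Design Examples

Take $\kappa=1/4$, $P=P_\varphi$ and $Q=P_{\varphi^2}$. Table I follows from Theorem 10. For the fifth row, $G_2\otimes G_2$ links $\varphi$ to itself through $\varphi^2$. For the sixth, it sends $\varphi^2$ to approximately $0.854$, $0.382$, $0.271$ and $0.021$, none of which is $\varphi$.

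**Table I.** Scaling exponents over the BEC as $l\to\infty$.

| Matrix | Limit of $\mu$ |
|---|:---:|
| $P$ and $Q$ | 4 |
| $P\otimes Q$ | 2 |
| $P\otimes G_2$ and $Q\otimes G_2$ | 2 |
| $(P\otimes G_2)\otimes(Q\otimes G_2)$ | 4 |
| $P\otimes G_2\otimes G_2$ | 4 |
| $P\otimes Q\otimes G_2\otimes G_2$ | 2 |

The first four rows show that the rule of choosing the better factors, valid for $E$ by [7, Cor. 15], can select the worse product for $\mu$. The sizes can be matched by building the first pair at size $2l$.

The first, third and fifth rows show that a single $2\times2$ factor can move $\mu$ from $4$ to $2$, and that a second one can move it back. By [7], these factors change $E$ by only $O(1/\ln l)$.

The fourth and sixth rows contain the same factors in different orders. So the bound on reordering in Theorem 14 is attained.

## VI. Conclusions

Over the BEC, the weighted-mean law for the exponent has no exact counterpart for the scaling exponent. For growing binary factors of equal size, optimality of the factors guarantees $\mu\le4+o(1)$ for the product, and optimality of the product guarantees the same for the factors. The constant $4$ is best possible in both directions.

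The attainable region is not fully determined. In particular, Corollary 13 only places between $3$ and $4$ the value of $\mu$ at which products can become arbitrarily slow. Our examples are probabilistic and asymptotic, and channels other than the BEC remain to be studied.
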